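# The least transmission rate of threshold-triggered control: a Cantor-set formula for scalar plants with large delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the threshold rule of Khojasteh, Tallapragada, Cortés, and Franceschetti for stabilizing an undisturbed scalar linear plant over a channel with unknown delay at most $\gamma$. Their necessary and sufficient payload rates do not match, and for large delay both exceed the rate $R_0$ of the data-rate theorem. We keep their triggering rule and contraction requirement, and take the infimum of the worst-case rate over all quantization policies with prefix-free payloads. For every $\gamma$ above an explicit value $\gamma_*<2/R_0$, this least rate is exactly $(1-d_*)R_0$, where $d_*$ is the Hausdorff dimension of a two-scale Cantor set. At every delay it is strictly below $R_0$. For large $\gamma$ the saving is asymptotic to $1/\gamma$, whereas policies whose uncertainty sets are intervals save at most an exponentially small amount. We also find the exact critical delay $\gamma_c$ beyond which the rate is positive, and show that the rate is of order $1/\log(1/(\gamma-\gamma_c))$ just above it. Between $\gamma_c$ and $\gamma_*$ we obtain bounds but no exact formula.

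## I. Introduction

When a feedback loop is closed over a digital channel, the controller must learn about the state at least as fast as the plant makes it uncertain. Data-rate theorems make this precise [2], [3]. For a scalar plant with pole $A>0$ and a required convergence rate $\sigma$, the controller needs $R_0=(A+\sigma)/\ln 2$ bits per second [1, Theorem 1].

In event-triggered control, part of this information can travel in the transmission times. Kofman and Braslavsky [4] showed that without delay any positive payload rate suffices. The works [5], [6] treat small delays. Khojasteh, Tallapragada, Cortés, and Franceschetti [1] consider an arbitrary delay bound $\gamma$. In their model the sensor transmits when the estimation error reaches a decaying threshold, and each reception must bring the error below a fraction of the threshold governed by a parameter $\rho_0\in(0,1)$. They prove a sufficient rate, and a necessary rate for quantizers of limited precision. Both bounds vanish for small $\gamma$ and tend to $(1+A/\sigma)R_0$ for large $\gamma$, with a gap in between.

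The extension to disturbed plants [7] also leaves a gap, and its necessary condition is restricted to packets of minimal size. Ling [8] gives necessary and sufficient rates when the triggering strategy may itself be designed. The work [9] relates stabilization under random delay to the timing capacity of [10]. These results do not determine the best rate for the rule of [1], in which the transmission times are dictated by the error.

Our main result determines this rate for all sufficiently large delays. Let $R^*$ be the infimum of the worst-case rate over all policies with prefix-free payloads, with no restriction on memory or precision. Put
$$
\gamma_c=\frac{\ln(1+\rho_0)}{A+\sigma},\qquad \gamma_*=\frac{2}{A+\sigma}\ln\frac{1+\sqrt{1+8\rho_0}}{2},
$$
so that $\gamma_c<\gamma_*<\min\{4\gamma_c,\,2/R_0\}$. For a scalar undisturbed plant and every $\gamma\ge\gamma_*$, we prove that
$$
R^*=(1-d_*)R_0,\qquad\text{where}\qquad e^{(A+\sigma)\gamma d_*}=\rho_0^{\,d_*}+\big(1-\rho_0e^{-(A+\sigma)\gamma}\big)^{d_*}.
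$$
The upper bound $R^*\le(1-d_*)R_0$ holds for every $\gamma>0$. Hence no delay forces the payload rate above that of the data-rate theorem, and the regime in which this happens in [1] disappears once the limit on precision is removed.

The quantization cells that approach the optimum are approximations of a Cantor set. For large delay, disconnected cells are necessary: they save about $1/\gamma$ bits per second relative to $R_0$, while intervals save at most $O(e^{-(A+\sigma)\gamma}/\gamma)$. We also show that $R^*=0$ exactly when $\gamma\le\gamma_c$, and that the phase transition is continuous with an inverse-logarithmic onset. The exact value of $R^*$ on $(\gamma_c,\gamma_*)$ remains open.

Several ingredients are classical. Counting distinguishable transmission times, as in Theorem 1, is standard for zero-error timing channels [11]. Coding with side information by naming a translate or permutation of a channel code goes back to Wyner [12] and to Ahlswede and Dueck [13]. Covering by random translates follows Rogers [14]. Sahai and Mitter [15] used Cantor sets to embed messages in an unstable state. The new steps are the identification of the extremal Cantor set for the threshold rule, the matching converse, and the analysis near $\gamma_c$.

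*Notation.* We write $\log$ and $\ln$ for the binary and natural logarithms. For $S\subseteq\mathbb R$, $|S|$ is its Lebesgue outer measure. The length of a binary string $m$ is $g(m)$, and $H(p)$ is the entropy of a distribution $p$ in bits.

## II. Problem formulation

### A. System model and triggering strategy

We use the model of [1]. The plant is $\dot x=Ax+Bu$, with real $A>0$ and $B\ne0$. Between receptions, the controller's estimate obeys $\dot{\hat x}=A\hat x+Bu$, so the error $z=x-\hat x$ obeys $\dot z=Az$. The threshold is $v(t)=v_0e^{-\sigma t}$, with $v_0,\sigma>0$. The initial error is any number with $|z(0)|<v_0$.

The $k$th packet is sent at the first time $t_s^k$, following the previous reception if there is one, at which $|z(t)|=v(t)$. It arrives at an arbitrary time $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $\gamma>0$ is known. The controller then makes $\hat x$ jump. The contraction requirement is
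$$
|z(t_c^{k+})|\le\rho_0e^{-\sigma\gamma}v(t_s^k).\tag{1}
$$
It implies that $z$ decays at rate $\sigma$, and that linear feedback of $\hat x$ stabilizes the plant [1, Corollary 1].

### B. Policies and information transmission rate

A *history* $\mathcal H$ is the list of payloads and reception times so far. A *policy* specifies the next payload, a finite binary string, as a function of $z(0)$ and $\mathcal H$. It also specifies each jump as a function of the history, including the packet just received. These functions are arbitrary.

Until Section V, we require that the payloads which can follow a given history form a prefix-free set. This covers every policy whose packet size is constant or is determined by the history. As in [7, Remark 3], a payload may be empty. Kraft's inequality [16] gives
$$
\sum_m 2^{-g(m)}\le1,\tag{2}
$$
where $m$ ranges over the payloads that can follow $\mathcal H$.

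A policy is *admissible* if (1) holds for all initial errors, all delays, and all $k$. Let $b_s(t)$ be the number of payload bits sent by time $t$. We define
$$
R_s=\limsup_{t\to\infty}\frac{b_s(t)}t,\qquad R^*=\inf_{\text{admissible policies}}\ \sup_{z(0),\ \text{delays}}R_s .
$$

### C. Change of coordinates

Throughout, we use the constants
$$
a=A+\sigma,\qquad \Lambda=e^{a\gamma},\qquad \theta=\frac{\rho_0}{\Lambda},\qquad q=\frac{1-\theta}{\Lambda}.
$$
The function
$$
\psi(d)=\sum_{j\ge0}(\theta q^j)^d=\frac{\theta^d}{1-q^d},\qquad d>0,
$$
is strictly decreasing. It equals $1$ at the solution $d_*$ of
$$
\theta^{d_*}+q^{d_*}=1,\tag{3}
$$
which is the equation given in the introduction. Since $\theta+q<1$, we have $0<d_*<1$.

Let $\xi=z(0)/v_0\in(-1,1)$. Between receptions, $z(t)=v_0e^{At}(\xi-c)$. The *center* $c$ is initially $0$ and depends only on the history. Choosing a jump is the same as choosing a new center. We call $y=|\xi-c|$ the *distance* of the next event, and $w=e^{-at_c}$ the *reading* of its reception.

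**Lemma 1.** *If $y=0$, no further packet is sent. Otherwise the next packet is sent when $e^{-at_s}=y$, and its possible readings form the interval $[y/\Lambda,y]$. Let $c'$ be the new center. Then (1) implies*
$$
|\xi-c'|\le\rho_0w,\tag{4}
$$
*and (1) is implied by*
$$
|\xi-c'|\le\theta y.\tag{5}
$$

*Proof.* The equation $|z(t)|=v(t)$ reads $y=e^{-at}$, which gives the first two assertions. Condition (1) reads $|\xi-c'|\le\rho_0e^{-\sigma(t_s+\gamma)-At_c}$. Since $t_c\le t_s+\gamma$, the right side lies between $\rho_0e^{-a(t_s+\gamma)}=\theta y$ and $\rho_0e^{-at_c}=\rho_0w$. ∎

By (4), the $k$th reading is at most $\rho_0^{k-1}$. In particular, events do not accumulate in finite time.

## III. Necessary and sufficient conditions on the transmission rate

### A. Necessary condition

To bound the rate from below, we choose the delays so that many initial conditions produce the same history.

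Fix an admissible policy. A *node* is a pair $\mathcal N=(\mathcal H,S)$, where $S$ is a nonempty set of values of $\xi$, each of which produces $\mathcal H$ under some delays. To a node we attach:

- the center $c$ after $\mathcal H$;
- the total number $b$ of payload bits in $\mathcal H$;
- the diameter $D$ of $S$;
- the radius $r=\rho_0w$, where $w$ is the last reading in $\mathcal H$.

The *root* has the empty history, $S=(-1,1)$, and $r=1$. By (4), $S\subseteq[c-r,c+r]$, so $D\le2r$.

A *refinement* of $\mathcal N$ is a countable family of nodes $\mathcal N'=(\mathcal H',S')$ in which each $\mathcal H'$ equals or extends $\mathcal H$, and the sets $S'$ partition $S$ except for countably many points. The next lemma is used with $s=1$ until Section V.

**Lemma 2.** *Let $d,\kappa\in(0,1)$ and $s\ge1$. Let $\Phi$ be a real function on nodes that is bounded below by a positive multiple of $D^d$. Suppose every node has a refinement with*
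$$
\sum_{\mathcal N'}2^{-s(b'-b)}\,\Phi(\mathcal N')\le\kappa\,\Phi(\mathcal N).
$$
*Then for almost every $\xi$ there are delays under which $R_s\ge(1-d)R_0/s$.*

*Proof.* Refine the root repeatedly. The nodes of generation $n$ satisfy $\sum2^{-sb}D^d\le C\kappa^n$ for a constant $C$. Call such a node *cheap* if $2^{sb}D^{1-d}\le n$. A cheap node has $|S|\le D\le n2^{-sb}D^d$, so the cheap nodes of generation $n$ cover outer measure at most $Cn\kappa^n$.

These bounds are summable. Hence almost every $\xi$ lies in a nested sequence of nodes, one from each generation, of which only finitely many are cheap. Along this sequence $b\to\infty$, because $D\le2$. The histories therefore grow without bound and specify a delay realization for $\xi$.

Let $t_n\to\infty$ be the last reception time of the $n$th node. Then $D\le2e^{-at_n}$, and for large $n$,
$$
s\,b_s(t_n)\ge(1-d)\log(1/D)\ge(1-d)(R_0t_n-1).
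$$
Dividing by $t_n$ gives the result. ∎

A first application gives a bound valid at every delay.

**Theorem 1.** *Let $d_0>0$ solve $\Lambda^{d_0}=\rho_0^{d_0}+1$. For every $\gamma>0$, we have $R^*\ge(1-d_0)R_0$. This bound is positive exactly when $\gamma>\gamma_c$.*

*Proof.* The function $\Lambda^d-\rho_0^d$ increases with $d$. Thus $d_0<1$ exactly when $\Lambda>1+\rho_0$, that is, when $\gamma>\gamma_c$. Assume this, since otherwise there is nothing to prove. Take $d\in(d_0,1)$ and $\Phi=r^d$.

Split $S\setminus\{c\}$ according to the next payload and the integer $i\ge1$ for which $r\Lambda^{-i}<y\le r\Lambda^{1-i}$. Give each part the reading $r\Lambda^{-i}$. For each payload, the new radii satisfy
$$
\sum (r')^d\le\sum_{i\ge1}(\rho_0r\Lambda^{-i})^d=\frac{\rho_0^d}{\Lambda^d-1}\,r^d.\tag{6}
$$
The factor on the right is less than $1$. By (2), Lemma 2 applies. Now let $d\downarrow d_0$. ∎

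This count allows every part to be occupied in full. For larger delays, the states that send a given payload must leave gaps. Note that
$$
\gamma\ge\gamma_*\iff 1-2\theta\ge\Lambda^{-1/2},\tag{7}
$$
and that this implies $\theta<1/2$.

**Lemma 3.** *Let $\gamma\ge\gamma_*$. At any node, let $E$ be the set of points of $S\setminus\{c\}$ whose next payload is $m$. Then $E$ splits into a finite or infinite sequence of sets $E_1,E_2,\dots$ such that, with $\alpha_i$ and $\beta_i$ the infimum and supremum of $|\xi-c|$ on $E_i$,*
$$
\operatorname{diam}E_i=\beta_i-\alpha_i,\qquad \alpha_i\ge\beta_i/\Lambda,\qquad \beta_{i+1}\le\alpha_i/\Lambda.
$$

*Proof.* Call $\xi,\xi'\in E$ *confusable* if their distances differ by a factor of at most $\Lambda$. Suppose they are, with distances $y\ge y'$. Both can produce the reading $y/\Lambda$, and then they receive the same new center. By (4),
$$
|\xi-\xi'|\le2\theta y<y.
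$$
Therefore they lie on the same side of $c$. Moreover, $y'\ge(1-2\theta)y\ge\Lambda^{-1/2}y$ by (7).

Thus the distances of confusable points in fact differ by a factor of at most $\Lambda^{1/2}$. This makes confusability transitive, so it is an equivalence relation. Distances in different classes differ by a factor greater than $\Lambda$, and all distances are at most $r$. The classes can therefore be listed in decreasing order of distance, and the three properties follow. ∎

A wide class leaves more states available for later events, but it pushes the following classes toward the center. The next function measures this trade-off:
$$
F(D,r)=\max\big\{\beta^d-(\alpha/\Lambda)^d:\ 0\le\alpha\le\beta\le r,\ \beta-\alpha\le D\big\}.
$$
It is homogeneous of degree $d$ and satisfies $(1-\Lambda^{-d})r^d\le F(D,r)\le r^d$.

**Lemma 4.** *Let $\theta\le1/2$ and $d_*\le d<1$. For $0<\alpha\le\beta$,*
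$$
F(\beta-\alpha,\theta\beta)\le\psi(d)\,\big(\beta^d-(\alpha/\Lambda)^d\big).
$$

*Proof.* By homogeneity, take $\beta=1$. If $\alpha\le1-\theta$, the right side is at least $\psi(d)(1-q^d)=\theta^d$, and the claim follows.

Otherwise write $\alpha=1-\theta\delta$ with $0\le\delta<1$, and put
$$
G(\delta)=1-\Big(\frac{1-\theta\delta}{\Lambda}\Big)^d.
$$
The claim becomes $F(\delta,1)\le G(\delta)/G(1)$. Let $k=\min\{d,\Lambda^{-d}\}$. We show that
$$
F(\delta,1)\le1-k(1-\delta)\le G(\delta)/G(1).\tag{8}
$$

For the first inequality, let $0\le\alpha'\le\beta'\le1$ and $\beta'-\alpha'\le\delta$. Since $(\beta')^d\le1-d(1-\beta')$ and $(\alpha')^d\ge\alpha'$,
$$
(\beta')^d-(\alpha'/\Lambda)^d\le1-d(1-\beta')-\Lambda^{-d}\alpha'\le1-k(1-\delta).
$$

For the second, $G$ is convex, so it suffices to show that $G'(1)/G(1)\le k$. We have $q^d\le q^{d_*}=1-\theta^{d_*}\le1-\theta$. Hence
$$
\frac{G'(1)}{G(1)}=\frac{\theta}{1-q^d}\cdot\frac{d\,q^d}{1-\theta}\le\frac{d\,q^d}{1-\theta}\le d.
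$$
In addition, since $1-\theta\ge1/e$,
$$
\frac{d\,q^d}{1-\theta}=\Lambda^{-d}\,d\,(1-\theta)^{d-1}\le\Lambda^{-d}\,d\,e^{1-d}\le\Lambda^{-d}.
$$
This proves (8). ∎

We can now prove the sharp necessary condition.

**Theorem 2.** *If $\gamma\ge\gamma_*$, then $R^*\ge(1-d_*)R_0$. More precisely, fix an admissible policy and a number $R<(1-d_*)R_0$. For almost every initial error there are delays under which $R_s>R$.*

*Proof.* Take $d\in(d_*,1)$ and $\Phi=F(D,r)$. At a given node, split the set of points sending each payload as in Lemma 3. Give $E_i$ the reading $\beta_i/\Lambda$, which all its points can produce because $\alpha_i\ge\beta_i/\Lambda$. The resulting node has diameter $\beta_i-\alpha_i$ and radius $\theta\beta_i$.

By Lemma 4, the first $n$ classes satisfy
$$
\begin{aligned}
\sum_{i=1}^nF(\beta_i-\alpha_i,\theta\beta_i)&\le\psi(d)\sum_{i=1}^n\big(\beta_i^d-(\alpha_i/\Lambda)^d\big)\\
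&\le\psi(d)\big(\beta_1^d-(\alpha_n/\Lambda)^d\big)\le\psi(d)F(D,r).
\end{aligned}\tag{9}
$$
The second step uses $\beta_{i+1}\le\alpha_i/\Lambda$. The third uses $\beta_1\le r$ and $\beta_1-\alpha_n\le D$, the latter because $\xi\mapsto|\xi-c|$ is 1-Lipschitz.

Summing over payloads with (2), we obtain the hypothesis of Lemma 2 with $\kappa=\psi(d)<1$. It remains to choose $d$ so close to $d_*$ that $(1-d)R_0>R$. ∎

**Remark 1.** The proof uses only (4). It therefore also applies under the weaker requirement $|z(t_c^+)|\le\rho_0v(t_c)$. •

### B. Sufficient condition

The bound (9) is tight when each class has relative width $\theta$ and consecutive classes are separated by exactly the factor $\Lambda$. This leads to the maps
$$
f_j(\omega)=q^j(1-\theta+\theta\omega),\qquad j\ge0,
$$
with ratios $\lambda_j=\theta q^j$. Their images $f_j((0,1])=(q^j(1-\theta),q^j]$ are disjoint subsets of $(0,1]$.

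Up to countably many points, the limit set of these maps is the Cantor set generated by $\omega\mapsto q\omega$ and $\omega\mapsto1-\theta+\theta\omega$. By (3) and Moran's formula [17], its Hausdorff dimension is $d_*$. In the policy below, timing alone locates the state within a copy of this set. The payload says which copy to use next.

For a distribution $p$ on $\{0,1,\dots\}$, put $\tau(p)=\sum_jp_j\log(1/\lambda_j)$.

**Lemma 5.** *Let $p$ have finite support and rational entries, and let $n$ range over the positive integers for which every $np_j$ is an integer. There are integers $Q_n$ with*
$$
\log Q_n=n\big(\tau(p)-H(p)\big)+O(\log n)
$$
*and schemes satisfying (1) with the following properties.*

1. *After one start-up packet of fixed size, the packets form blocks of $n$.*
2. *The payloads of a block need only convey an index in $\{1,\dots,Q_n\}$, which the sensor knows when the block begins.*
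3. *At most $1+R_0t/(n\tau(p))$ blocks have sent a packet by time $t$.*

*Proof.* Write $\tau=\tau(p)$. Let $K$ be the union of the intervals $f_{j_1}\circ\dots\circ f_{j_n}((0,1])$ over all words in which each $j$ occurs $np_j$ times. These intervals are disjoint and have length $2^{-n\tau}$. Their number $N$ satisfies $\log N=nH(p)+O(\log n)$ [16].

*Covering.* The set $K'=(1-\theta)K$ consists of $N$ intervals of length $\ell=(1-\theta)2^{-n\tau}$. Divide $(0,1]$ into $P=\lceil2/\ell\rceil$ equal cells. If $\zeta$ is uniform on $[-1,1]$, then $\zeta+K'$ contains a given cell with probability at least $N\ell/4$. Thus $Q$ independent translates leave some cell uncovered with probability at most $Pe^{-QN\ell/4}$. This is less than $1$ for
$$
Q=Q_n=\Big\lfloor\frac{4\ln P}{N\ell}\Big\rfloor+1,
$$
which has the stated size. Fix shifts with $(0,1]\subseteq\bigcup_{i\le Q_n}(\zeta_i+K')$.

*Decoding from timing.* Suppose both parties know a scale $L>0$, and $(\xi-c)/L\in f_j((0,1])$ for some $j$ unknown to the controller. Then $Lq^j(1-\theta)<y\le Lq^j$. Every possible reading lies in $(Lq^{j+1},Lq^j]$, so the reading determines $j$. The controller sets
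$$
c'=c+Lq^j(1-\theta),\qquad L'=\lambda_jL.
$$
Then $0<\xi-c'=y-(1-\theta)Lq^j\le\theta y$, so (5) holds. Also $(\xi-c')/L'=f_j^{-1}((\xi-c)/L)$, and
$$
\xi\in(c',c'+L'],\qquad(1-\theta)L'<\theta y.\tag{10}
$$

*Blocks.* A block begins with $\xi\in c+LK$, so the preceding step can be applied $n$ times. The final pair $(c',L')$ does not depend on the delays, and the sensor can compute it when the block begins. It chooses $i$ with $(\xi-c')/L'\in\zeta_i+K'$ and sends $i$ during the block.

At the $n$th reception, the controller uses
$$
c''=c'+L'\zeta_i,\qquad L''=(1-\theta)L'\tag{11}
$$
in place of $c'$ and $L'$. Then $\xi\in c''+L''K$, as the next block requires. By (10), $0<\xi-c''\le L''<\theta y$, so (5) holds here too.

*Start-up.* The first packet contains the sign of $\xi$. By symmetry, assume $\xi>0$. Let $j$ satisfy $(1-\theta)^{j+1}<\xi\le(1-\theta)^j$. Any reading leaves at most $J=\lceil\ln\Lambda/\ln\frac1{1-\theta}\rceil+1$ consecutive candidates for $j$, so including $j\bmod J$ in the packet determines $j$. Now (10) holds with $c'=(1-\theta)^{j+1}$ and $L'=\theta(1-\theta)^j$. The packet also contains the corresponding index $i$, and the controller applies (11).

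*Duration.* The first block starts with scale less than $1$, and each block multiplies the scale by $\ell\le2^{-n\tau}$. Hence the first event of block $k$ has $y\le2^{-n\tau(k-1)}$. It occurs no earlier than $n\tau(k-1)/R_0$. ∎

**Theorem 3.** *For every $\gamma>0$, we have $R^*\le(1-d_*)R_0<R_0$. Consequently,*
$$
R^*=(1-d_*)\,\frac{A+\sigma}{\ln2}\qquad\text{for all }\gamma\ge\gamma_*.
$$

*Proof.* In Lemma 5, write the index with $\lceil\log Q_n\rceil$ bits and distribute them over the $n$ packets in a fixed pattern. All packet sizes are then known in advance, so the payloads are prefix-free. For every initial error and all delays,
$$
R_s\le\frac{R_0\lceil\log Q_n\rceil}{n\tau(p)},
$$
and this bound tends to $R_0(1-H(p)/\tau(p))$ as $n\to\infty$.

Since $\psi(d_*)=1$, the numbers $p_j^*=\lambda_j^{d_*}$ form a geometric distribution, and $H(p^*)=d_*\tau(p^*)$. Finitely supported rational distributions approximate both $H(p^*)$ and $\tau(p^*)$ arbitrarily well. This proves the upper bound, and Theorem 2 gives the equality. ∎

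**Remark 2.** The encoder does not use the reception times. Its bits can be spread so that packet sizes after start-up differ by at most one. For $\gamma\ge\gamma_*$, no packet is then empty. Indeed, (7) gives $\psi(1)<1/2$, so $Q_n\ge1/|K|\ge\psi(1)^{-n}>2^n$. •

**Remark 3.** Theorem 3 does not contradict [1, Theorem 2]. That result assumes that, for some delays $\Delta$ with $e^{A\Delta}\le1+2\rho_0e^{-\sigma\gamma}$, the error after each jump is at least $1/\nu$ times the right side of (1). Its asymptote $(1+A/\sigma)R_0$ is obtained with $\nu$ fixed. A policy satisfying (5) meets this assumption only with $\nu\ge e^{A\gamma}/3$. •

## IV. Phase transition and large-delay behavior

### A. The critical delay

We measure the excess over the critical delay by
$$
\varepsilon=\frac{\Lambda-1}{\rho_0}-1.
$$
This has the sign of $\gamma-\gamma_c$ and is asymptotically proportional to it as $\gamma\to\gamma_c$. Note that $1-1/\Lambda=(1+\varepsilon)\theta$. If $0<\varepsilon\le1$, then $\Lambda\le3$ and $1-1/\Lambda\ge\theta\ge\rho_0/3$.

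We first show that a bounded number of bits can sustain the system for a time of order $\log(1/\varepsilon)$.

**Lemma 6.** *Let $0<\varepsilon\le\theta/(2\Lambda)$ and $N=\lceil4/\theta^2\rceil$. Then*
$$
R^*\le\big(2+\lceil\log N\rceil\big)\frac{R_0}{\log(1/\varepsilon)}.
$$

*Proof.* Certain packets, including the first, are *headers* of $2+\lceil\log N\rceil$ bits. All others are empty.

Consider a header with distance $y_0$, and let $L=\Lambda^{-j}$, with $j$ an integer, satisfy $L/\Lambda<y_0\le L$. One bit gives the sign of $\xi-c$, which we take to be positive by symmetry. A second bit gives the parity of $j$. This determines $L$, because $L\in[w,\Lambda^2w)$.

Put $\eta=\varepsilon L$. The remaining bits give $\lceil\xi/(\theta\eta)\rceil\bmod N$. The controller now knows a grid $X$ of spacing $N\theta\eta\ge4\eta/\theta$ such that $\xi\in(\phi^*-\theta\eta,\phi^*]$ for some $\phi^*\in X$.

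Call an event *far* if $\xi>c$ and $2\eta/\theta\le y\le L$. The header is far, by the assumption on $\varepsilon$. At a far reception, the controller finds the least $\phi\in X$ with $\phi\ge c+w$ and sets $c'=\phi+\eta$. Since $c+w\le\xi\le\phi^*$, we have $\phi\le\phi^*$. There are two cases.

- If $\phi<\phi^*$, then $\xi-c'>4\eta/\theta-\theta\eta-\eta\ge2\eta/\theta$. Also $\xi-c'\le y-w-\eta\le(1+\varepsilon)\theta y-\varepsilon y\le\theta y$. So (5) holds and the next event is far.
- If $\phi=\phi^*$, then $\eta\le c'-\xi<2\eta\le\theta y$. So (5) holds, and we call the next event *near*.

The controller can tell the two kinds apart. A near event has $w<2\eta$, while a far event has $w\ge2\eta/(\theta\Lambda)>2\eta$. At a near reception it sets $c'=c-\eta=\phi^*$, which gives $|\xi-c'|<\theta\eta\le\theta y$. The following packet is a new header. Packet sizes are thus determined by the history.

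The new header has distance less than $\theta\varepsilon L<\varepsilon y_0$. Consecutive headers are therefore at least $\log(1/\varepsilon)/R_0$ apart in time. ∎

For the converse, we show that a fixed fraction of the states must be lost by the time they are resolved to relative precision of order $\varepsilon$.

**Lemma 7.** *Let $0<\varepsilon\le1$, $\mu=\rho_0^3/6480$, and $M=53/(\varepsilon\rho_0)$. Under an admissible policy, let $(\mathcal H,S)$ be a node and let $I\supseteq S$ be a compact interval of positive length. Then there is a refinement, together with intervals $I'\supseteq S'$, such that*
$$
\sum2^{-(b'-b)}|I'|\le(1-\mu)|I|,\qquad\sum2^{-(b'-b)}\le M.\tag{12}
$$

*Proof.* We call the two sums in (12) the *length* and the *count*. A *window* is an interval $c+[w,\Lambda w]$ with $w>0$, or its mirror image about the current center $c$. All states in it can produce the reading $w$.

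We use two operations. To *keep* an interval $J$ is to put the states in $J$ into the refinement, with their current history and $I'=J$. To *deliver* a subinterval $J$ of a window is to split its states by their next payload and give them the reading $w$. Each resulting node inherits the interval $J$. Empty sets are dropped. By (2), delivery increases neither the length nor the count.

*Step 1.* As long as $I$ lies in a window, deliver it. This requires $|I|\le(\Lambda-1)w$, and readings decay geometrically, so it stops after a bounded number of deliveries. We may therefore assume that $I$ lies in no window.

*Step 2.* Let $\beta\ge|I|/2$ be the largest distance from $c$ to a point of $I$. Then $I$ contains a window $W$ with reading $\beta/\Lambda$ at one of its ends. Keep $I\setminus W$ and deliver $W$. Each new node has radius $r=\theta\beta\ge\rho_0|I|/6$, and $|W|=(1+\varepsilon)r>r$. Put $w_0=r/18$.

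Consider one of these nodes. Translate and reflect so that its center is $0$ and the midpoint of $W$ is nonnegative. If $\min W>w_0$, then the last piece of $W$ of length $w_0$ lies beyond $r$ and contains no state. Discard it and keep the rest. This saves length $w_0$ and finishes the node.

Otherwise $W\supseteq[w_0,r/2]\supseteq V:=[w_0,\Lambda^2w_0]$. Keep the at most two components of $W\setminus V$, and treat $V$ as follows.

*Step 3.* Fix a payload $m$, and let $E$ be the set of states in $V$ that send $m$ next. Every node obtained from $E$ will carry the factor $2^{-g(m)}$. We omit this factor and prove bounds uniform in $m$, which (2) then allows us to sum.

Put $\eta=\varepsilon\rho_0w_0/2$. For $w\in[w_0,\Lambda w_0]$, the window $[w,\Lambda w]$ has length at least $\rho_0w+2\eta$. We choose a closed subinterval $J_w$ of it.

If the window misses $E$, let $J_w$ be the whole window. Otherwise let $c_w$ be the center chosen after payload $m$ and reading $w$. By (4), all points of $E$ in the window are within $\rho_0w$ of $c_w$.

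- If $c_w<w+\eta$, let $J_w=[\Lambda w-\eta,\Lambda w]$. It misses $E$.
- If $c_w>\Lambda w-\eta$, let $J_w=[w,w+\eta]$. It misses $E$.
- Otherwise let $J_w$ be the largest interval centered at $c_w$ inside the window.

Each $J_w$ has length at least $\eta$ and contains $w$ or $\Lambda w$. Their union $U$ therefore satisfies $[w_0,\Lambda w_0]\subseteq U\cup\Lambda^{-1}U$, so $|U|\ge\rho_0w_0/2$.

By the Vitali covering lemma [18, Theorem 2.1], there is a disjoint subfamily whose fivefold enlargements cover $U$. Its total length is at least $\rho_0w_0/10$. It has $n\le|V|/\eta\le16/(\varepsilon\rho_0)$ members.

*Step 4.* The part of $V$ outside these members, cut at $\Lambda w_0$, consists of at most $n+2$ intervals, each inside a window. Deliver them. Discard the members that miss $E$.

Each remaining member has the form $J_w=[c_w-\ell,c_w+\ell]$. Deliver it with reading $w$, so that its center becomes $c_w$. Keep its middle part $(c_w-\ell/\Lambda,c_w+\ell/\Lambda)$. Its two outer parts are windows, and we deliver both with reading $\ell/\Lambda$.

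These two windows are $2\ell/\Lambda$ apart, which exceeds $2\rho_0\ell/\Lambda$. By (4), no payload occurs in both. By (2), they contribute together at most the length and count of one. This saves length $\ell(1-1/\Lambda)\ge\rho_0|J_w|/6$.

In every case, the total length saved is at least $\rho_0^2w_0/60\ge\mu|I|$. The count is at most $1+2+(n+2)+2n\le M$. ∎

**Theorem 4.** *We have $R^*=0$ if and only if $\gamma\le\gamma_c$. Moreover, there are constants $C_1,C_2>0$, depending only on $\rho_0$, such that for $0<\varepsilon\le\rho_0/18$,*
$$
\frac{C_1R_0}{\log(1/\varepsilon)}\le R^*\le\frac{C_2R_0}{\log(1/\varepsilon)}.
$$

*Proof.* Let $\gamma\le\gamma_c$. The first packet carries the sign of $\xi$, say positive, and all later packets are empty. The controller always sets $c'=c+w$. Then
$$
0\le\xi-c'=y-w\le(1-1/\Lambda)y\le\theta y.
$$
So (5) holds and the error never becomes negative. Hence $R^*=0$. For $\gamma>\gamma_c$, Theorem 1 gives $R^*>0$.

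If $0<\varepsilon\le\rho_0/18$, then $\Lambda\le3$, $\theta\ge\rho_0/3$, and $\varepsilon\le\theta/(2\Lambda)$. The upper bound follows from Lemma 6.

For the lower bound, take $\Phi=D^d$ with $1-d=\mu/(4\ln M)$, so that $d\ge1/2$. A node with $D=0$ serves as its own refinement. For any other node, apply Lemma 7 with $I=[\inf S,\sup S]$. Hölder's inequality gives
$$
\sum2^{-(b'-b)}(D')^d\le\big((1-\mu)D\big)^dM^{1-d}\le e^{-\mu/4}D^d.
$$
Lemma 2 yields $R^*\ge\mu R_0/(4\ln M)$, which is of the stated order. ∎

**Remark 4.** The necessary rate of [1] becomes positive when $\Lambda$ exceeds $e^{\sigma\gamma}+\rho_0$. The true transition, at $\Lambda=1+\rho_0$, comes strictly earlier. For the example $A=5$, $\sigma=3$, $\rho_0=0.7$ in [1], it is at $\gamma=0.0663$ rather than $0.0864$. Beyond the transition, $R^*$ rises faster than any positive power of $\gamma-\gamma_c$. •

### B. Large delay and the need for disconnected cells

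Equation (3) can be written as $\Lambda^{d_*}=\rho_0^{d_*}+(1-\theta)^{d_*}$. The right side is less than $2$, so $d_*\to0$ as $\gamma\to\infty$. The right side then tends to $2$, and Theorem 3 gives
$$
R^*=R_0-\frac{1+o(1)}{\gamma}\qquad(\gamma\to\infty).\tag{13}
$$
The threshold rule thus extracts from timing about one bit in every $\gamma$ seconds.

Call a policy *connected* if, for every history, the set of $\xi$ that can produce it is an interval. The policy of [1, Theorem 3] is connected, since each packet identifies a sign and one interval containing $t_s$. For large delay, such policies lose almost all of the saving in (13).

**Theorem 5.** *For every connected admissible policy, some initial error and delays give*
$$
R_s\ge R_0\left(1-\frac{\ln\frac{\Lambda+1}{\Lambda-1}}{\ln(\Lambda/\rho_0)}\right).
$$
*As $\gamma\to\infty$, the right side is $R_0-O(e^{-a\gamma}/\gamma)$.*

*Proof.* Put $\chi=(\Lambda-1)/(\Lambda+1)$. We construct nodes $(\mathcal H_k,I_k)$ with nested compact intervals $I_k$, radii $r_k$, and bit counts $b_k$. Start from the empty history, $I_0=[-1/2,1/2]$, and $r_0=1$.

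Given $I_k$, let $\beta\le r_k$ be its largest distance from the center. Let $G$ be the part of $I_k$ at distance at least $\beta/\Lambda$. Either $G=I_k$, or $|G|\ge\beta(1-1/\Lambda)$ and $|I_k\setminus G|\le2\beta/\Lambda$. In both cases $|G|\ge\chi|I_k|$. Give $G$ the reading $\beta/\Lambda$, so that $r_{k+1}\le\theta r_k$.

The points of $G$ that send $m$ are exactly the points of $I_k$ that can produce the history extended by $m$ and this reading. They therefore form an interval. By (2), for some $m$ this interval has length at least $2^{-g(m)}|G|$. Let $I_{k+1}$ be a compact subinterval of it with at least the fraction $2^{-2^{-k}}$ of its length.

By induction, $2r_k\ge|I_k|\ge\frac14\chi^k2^{-b_k}$ and $k\le\log(1/r_k)/\log(1/\theta)$. Hence
$$
b_k\ge\Big(1-\frac{\log(1/\chi)}{\log(1/\theta)}\Big)\log\frac1{r_k}-3.
$$
A point of $\bigcap_kI_k$ produces all these histories. Since $\log(1/r_k)=R_0t_c^k+\log(1/\rho_0)$, the result follows. ∎

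### C. Numerical illustration

Take $A=1.3$, $\sigma=1$, and $\rho_0=0.9$, the values used in [1] to compare its two bounds. Then $R_0=3.32$ bits/s, $\gamma_c=0.279$ s, and $\gamma_*=0.573$ s. The asymptote in [1] is $7.63$ bits/s. The formulas give the following rounded rates in bits/s.

| $\gamma$ (s) | Sufficient rate of [1, Theorem 3] | Lower bound for connected policies | Least rate $R^*$ |
|---|---|---|---|
| 0.6 | 12.25 | 2.17 | 1.84 |
| 1 | 11.93 | 3.04 | 2.36 |
| 2 | 10.92 | 3.30 | 2.82 |
| 4 | 9.88 | 3.32 | 3.07 |

Part of the improvement reflects slack in the estimate of the triggering rate in [1]. The difference between the last two columns cannot be recovered by any connected policy.

## V. Extension to payloads that are not prefix-free

If packet boundaries are visible at no cost, the length of a payload can itself carry information. Let $R^\circ$ be defined as $R^*$, but with arbitrary binary strings allowed as payloads. The critical delay is unchanged, and the same construction remains optimal for $\gamma\ge\gamma_*$.

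**Theorem 6.** *We have $R^\circ=0$ if and only if $\gamma\le\gamma_c$. For $\gamma\ge\gamma_*$,*
$$
R^\circ=R_0\max_{d_*<d<1}\frac{1-d}{1-\log(1-\psi(d))}.
$$

*Proof.* For $s>1$, the sum of $2^{-sg(m)}$ over all binary strings is
$$
Z(s)=\frac1{1-2^{1-s}}.
$$
Lemma 2 and the inequalities (6) and (9) do not use (2). Put $s(d)=1-\log(1-\psi(d))$, so that $Z(s(d))\psi(d)=1$.

*Necessity.* Let $\gamma\ge\gamma_*$, $d\in(d_*,1)$, and $s>s(d)$. By (9), Lemma 2 applies with $\kappa=Z(s)\psi(d)<1$. Letting $s\downarrow s(d)$ gives the lower bound.

For any $\gamma>\gamma_c$, use (6) instead, with $d\in(d_0,1)$ and $s$ large. Since $Z(s)\to1$, this gives $R^\circ>0$. For $\gamma\le\gamma_c$, we have $R^\circ\le R^*=0$.

*Sufficiency.* The function $(1-d)/s(d)$ is positive on $(d_*,1)$ and tends to $0$ at both ends. Let $d$ be a maximizer and $s=s(d)$. Define
$$
p_j=\frac{\lambda_j^d}{\psi(d)},\qquad\pi(m)=\frac{2^{-sg(m)}}{Z(s)}.
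$$
Let $\tau=\tau(p)$, and let $\bar g$ be the mean length under $\pi$.

Differentiating $\log Z(s(d))+\log\psi(d)=0$ gives $s'(d)=-\tau/\bar g$. Stationarity at the maximizer then gives $s\bar g=(1-d)\tau$. Since $H(p)=d\tau+\log\psi(d)$ and $H(\pi)=s\bar g-\log\psi(d)$, we obtain
$$
H(\pi)=\tau-H(p),\qquad\frac{\bar g}{\tau}=\frac{1-d}{s}.
$$

Decrease $s$ slightly in the definition of $\pi$, which strictly increases $H(\pi)$. Then approximate $p$ and $\pi$ by finitely supported rational distributions. This gives $H(\pi)>\tau(p)-H(p)$ with an arbitrarily small change in $\bar g/\tau$.

For suitable large $n$, there are more than $Q_n$ sequences of $n$ payloads with empirical distribution $\pi$, each of total length $n\bar g$. Using them to convey the index in Lemma 5 yields $R_s\le R_0\bar g/\tau$. ∎

## VI. Conclusions

For a scalar undisturbed plant under the threshold rule of [1], we determined the least transmission rate for all delay bounds outside the interval $(\gamma_c,\gamma_*)$. With prefix-free payloads and $\gamma\ge\gamma_*$, the fraction of the required information that timing can supply equals the dimension of an explicit Cantor set.

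Inside the interval we have $(1-d_0)R_0\le R^*\le(1-d_*)R_0$. By Theorem 4, neither bound has the correct order near $\gamma_c$. The proof of the exact formula does not extend there, because confusability need not be transitive. The exact rate in this range, and the corresponding questions for vector plants and plants with disturbances, remain open.
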